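# The Price of Strong Preferences in Linear Bandits with Human Response Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Response times reveal the strength of a preference even when the choice is a foregone conclusion, but the stronger the preference, the noisier this signal is. We ask how much strong preferences cost a learner that selects its own comparisons and times the answers. We work in the linear drift-diffusion bandit of Li et al. (2024), with dimension $d$, barrier $a$, non-decision time $t_{\rm nd}$ and utility range $R$. We prove that the minimax time budget for finding an $\epsilon$-best arm with probability $1-\delta$ is, up to universal constants,
$$t_{\rm nd}\,d\log\log R+(t_{\rm nd}+a^2)\,\frac{d\,(d+\log(1/\delta))}{\epsilon^2}.$$
The same holds for ranking all arms, where the minimax number of queries is $(d-1)\log_2\log R+O(1)$ as $R\to\infty$. A learner that sees only choices needs $\Omega(d\log(R/d))$ queries to find the best arm and, for $d\ge3$, $R^{\Omega(1)}$ queries to rank. Our algorithm works on every finite arm set and knows neither $a$ nor $R$.

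## 1 Introduction

Li et al. [1] introduced a preference-based linear bandit in which the learner observes how long each comparison takes, and pays for that time out of a fixed budget. Their main finding is that response times are most useful on queries with strong preferences. Later work quantified this for passively collected data, where response times turn an exponential dependence on the size of the utilities into a polynomial one [2, 3].

A bandit learner has a second remedy: it can look for queries on which the human is nearly indifferent. Li et al. raise two objections to doing so. Such queries are hard to locate while the preferences are unknown, and they are slow to answer. They therefore present response times as an alternative to this search.

In this paper, we use response times *for* the search, and ask how much of the cost of strong preferences then remains. Informally, a choice tells the learner on which side of indifference a query lies. A response time also tells it how far away indifference is, with an error of about the square root of that distance. Each answer can therefore take the square root of the uncertainty, as in interpolation search [8, 9], whereas a choice can only halve it.

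Three difficulties arise. The queries must come from an arbitrary finite arm set in $\mathbb R^d$. The noise level depends on an unknown barrier. Finally, queries that happen to be slow must not use up the budget. We address all three and prove matching lower bounds. **With response times, the worst-case price of a utility range $R$ is $\Theta(d\log\log R)$ additional queries, and the total time the human spends deciding need not grow with $R$ at all.** To our knowledge, these are the first matching upper and lower bounds for the time-budget problem of [1].

Section 2 defines the problem, Section 3 states the minimax results, and Section 4 gives the algorithm. Section 5 discusses limitations. Appendix A reviews related work, and Appendix B contains the proofs.

*Nomenclature*: $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. The letter $C$ denotes universal constants, and $\asymp$ denotes equality up to such constants. TV is total variation distance.

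## 2 Problem setting and preliminaries

**Feedback model.** The learner is given a finite arm set $\mathcal Z\subset\mathbb R^d$ and may ask any query in $\mathcal X=\{z-z':z,z'\in\mathcal Z\}$. An unknown $\theta^*\in\mathbb R^d$ defines utilities $u_z=z^\top\theta^*$ and utility differences $u_x=x^\top\theta^*$. On query $x$, the evidence $u_x\tau+W(\tau)$ evolves until it reaches $a$ or $-a$, where $W$ is a fresh standard Brownian motion. The sign of the barrier reached is the choice $c\in\{\pm1\}$, and the hitting time is the decision time $t$.

The response time is $t_{\rm nd}+t$. As in [1], $t_{\rm nd}\ge0$ is known, so the learner observes the *answer* $(c,t)$. Write $P_u$ for its law under drift $u$. We use the standard facts [1, 3]
$$P_u[c=1]=\frac1{1+e^{-2au}},\qquad \mathbb E_u[t]\le\min\Big\{a^2,\frac a{|u|}\Big\},\qquad \frac{dP_u}{dP_0}=e^{acu-u^2t/2}.\tag{1}$$

We measure utility on the dimensionless scale $au$, which is half the log-odds of the choice. The *range* of an instance is $\max_{x\in\mathcal X}a|u_x|$. A change of time unit replaces $(t,a,u)$ by $(t/\lambda^2,a/\lambda,\lambda u)$ and leaves $au$ unchanged.

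**Learning objectives.** In *best-arm identification*, the learner must output $\hat z$ with $a(u_z-u_{\hat z})\le\epsilon$ for all $z\in\mathcal Z$. In *ranking*, it must order $\mathcal Z$ so that $z$ precedes $z'$ whenever $a(u_z-u_{z'})>\epsilon$. The first arm of a correct ranking solves best-arm identification.

For either task, $N^*$ is the least $n$ with the following property: for every $\mathcal Z$, some learner gives a correct output within $n$ queries with probability at least $1-\delta$, for every $\theta^*$ of range at most $R$. The minimax budget $B^*$ is the corresponding infimum for the total response time, including that of the last answer. Clearly $B^*\ge t_{\rm nd}N^*$. These definitions let the learner know $a$ and $R$, but our algorithm uses neither.

Throughout, $d\ge2$, $R\ge16$, $0<\epsilon\le1$, $0<\delta\le1/4$, and $d_\delta:=d+\log(1/\delta)$.

## 3 Minimax cost of preference learning

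### 3.1 Information in a single answer

The estimator of [1] divides the average choice by the average decision time. We need its behavior on a single sample.

**Lemma 3.1 (One answer).** *Let $(c,t)$ and $(c',t')$ be independent with law $P_u$.*

*(a) The variable $Q:=(ac-ut)^2/t$ satisfies $\mathbb P[Q>q]\le2e^{-q/2}$ for all $q\ge0$.*

*(b) With probability at least $3/4$, $\ a\,|c/\sqrt t-c'/\sqrt{t'}|\in[1/16,\,9]$.*

*(c) $\mathbb E[\exp(t/a^2)]\le\exp\big(10/(1+a|u|)\big)$.*

*(d) If $u\ne0$, then ${\rm TV}(P_u,P_{u'})\le\frac12|u-u'|\sqrt{a/|u|}$ for every $u'$.*

The proof is in Appendix B.1. For $a=1$ and large $|u|$, part (a) says that $c/t$ estimates $u$ with error of order $\sqrt{|u|}$. Part (d) says that no estimator does better. Part (b) lets the learner estimate the barrier within a constant factor from any query.

### 3.2 Learners that use choices and response times

**Theorem 3.2 (Minimax budget).** *For both best-arm identification and ranking,*
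$$N^*\asymp d\log\log R+\frac{d\,d_\delta}{\epsilon^2},\qquad B^*\asymp t_{\rm nd}\,d\log\log R+(t_{\rm nd}+a^2)\frac{d\,d_\delta}{\epsilon^2}.$$

In each formula, the second term is the usual statistical cost of a linear bandit, and the first is the price of strong preferences. That price is paid entirely in non-decision time. It vanishes when $t_{\rm nd}=0$, and it changes the budget by at most a constant factor whenever $R\le\exp(\exp(d))$.

For ranking, we determine the dependence on $R$ up to an additive constant.

**Theorem 3.3 (Sharp constant).** *For ranking,*
$$(d-1)\big(\log_2\log R-\log_2\log d-7\big)\le N^*\le(d-1)\log_2\log R+C\,\frac{d\,d_\delta}{\epsilon^2}.$$
*Moreover, $B^*=t_{\rm nd}(d-1)\log_2\log R+O(1)$ as $R\to\infty$ with the other parameters fixed.*

Thus each squaring of the range costs, in the long run, one query for each degree of freedom of the direction of $\theta^*$. The hard instance is a familiar one: valuing $d-1$ items against amounts of money. The upper bounds in both theorems follow from Theorem 4.1. The lower bounds are proved in Appendices B.3 and B.4.

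### 3.3 Learners that use choices only

A *choice-only* learner observes the choices and has no access to a clock.

**Theorem 3.4 (Choice-only lower bounds).** *For choice-only learners, best-arm identification has $N^*\ge\frac{d-1}2\log_2\frac R{2d}-1$. If $d\ge3$, ranking has $N^*=\Omega\big((R/\log R)^{1/3}\big)$.*

The proof, in Appendix B.5, adapts standard constructions. As a function of $R$, the benefit of response times is therefore at least exponential for best-arm identification and doubly exponential for ranking. This holds against every choice-only query strategy and estimator.

## 4 Interactive learning algorithm

Our algorithm labels queries with the sign of $u_x$. It first calibrates the time unit. It then repeatedly asks the most uncertain query whose sign is undetermined. Finally, it runs successive elimination with the ratio estimator of [1]. Set
$$M:=e^{50d_\delta},\qquad\varphi(r):=\sqrt{(r+M)\log(r+M)},\qquad\epsilon':=\epsilon/144^2 .$$

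**Algorithm 1.** Input: $\mathcal X$, $t_{\rm nd}$, $\epsilon$, $\delta$.

*Calibration.*

1. Let $n_0$ be the least odd integer that is at least $8\log(8/\delta)$. Collect $n_0$ pairs of answers to any one query. Let $\Delta$ be the median of $|c/\sqrt t-c'/\sqrt{t'}|$ over the pairs, and let $\hat a=1/(16\Delta)$. Divide all later decision times by $\hat a^2$.

*Search.*

2. Choose from $\mathcal X$ a basis of ${\rm span}\,\mathcal X$ with the largest absolute determinant. Ask each basis query once.
3. For each search query $x_j$, put $y_j=c_j/t_j$. Maintain the polytope
$$\Theta=\{\psi\in{\rm span}\,\mathcal X:\ |x_j^\top\psi-y_j|\le2\varphi(|y_j|)\text{ for all search queries so far}\},$$
and abort if it becomes empty. Call $x$ *open* if $x^\top\psi=0$ for some $\psi\in\Theta$. The *width* of $x$ is $\max_{\psi,\psi'\in\Theta}x^\top(\psi-\psi')$.
4. While some open query has width greater than $M$, ask an open query of largest width and update $\Theta$.
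5. Label each query that is not open with its sign on $\Theta$.

*Refinement.* For $k=\lceil\log_2(M/\epsilon')\rceil,\dots,1$, put $r_k=2^k\epsilon'$ and $\tau_k=256(d_\delta+k)/r_k^2$, and do the following.

6. Let $\mathcal U$ be the set of unlabeled queries, and stop if $\mathcal U\subseteq\{0\}$. Choose $x_1,\dots,x_{2d}\in\mathcal U$, with repetition allowed, to maximize the determinant of $V=\sum_ix_ix_i^\top$ on ${\rm span}\,\mathcal U$.
7. For each $i$, repeat $x_i$ until these decision times sum to at least $\tau_k$. Let $\hat v_i=\sum c/\sum t$ over these answers.
8. For $x\in\mathcal U$, let $\hat v_x=x^\top V^{-1}\sum_ix_i\hat v_i$. If $|\hat v_x|>r_k/4$, label $x$ with the sign of $\hat v_x$.

**Theorem 4.1 (Guarantee for Algorithm 1).** *Let $\mathcal X\subset\mathbb R^d$ be any finite query set with $a|u_x|\le R$ for all $x\in\mathcal X$. With probability at least $1-\delta$, the following all hold:*

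- *every label is correct, and every unlabeled query has $a|u_x|\le\epsilon$;*
- *the number of queries is at most $(d-1)\log_2\log R+Cd\,d_\delta/\epsilon^2$;*
- *the total decision time is at most $Ca^2d\,d_\delta/\epsilon^2$.*

The proof is in Appendix B.2. When $\mathcal X$ contains all pairs, correct labels form an acyclic relation on $\mathcal Z$, and any linear extension of it is a correct ranking. This gives the upper bounds in Section 3.2.

The algorithm makes no attempt to avoid slow queries. The proof shows that once $d$ of its search queries have had weak preferences, the search is nearly over. This is why the decision time does not depend on $R$.

## 5 Conclusion and future work

We determined, up to universal constants, the minimax time budget of preference-based linear bandits with response times when all pairs may be compared. Strong preferences cost order $d\log\log R$ non-decision times, and for ranking the leading constant is exact.

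The results are theoretical, and the constants are not tuned. In particular, $M$ is so large that step 4 is used only for enormous ranges. The upper bound also takes the model literally, since it relies on exact measurement of very short decision times. Three questions remain open: the effect of limited clock precision, the leading constant for best-arm identification, and the best-arm problem when only some pairs may be compared.

## Appendix A: Literature review

### A.1 Preference learning with and without response times

Li et al. [1] analyze estimation from a fixed dataset and evaluate their bandit algorithm empirically. Sawarni et al. [2] and Echenique et al. [3] give estimation guarantees for i.i.d. queries that are polynomial in the size of the utilities. Echenique et al. [4] treat heterogeneous populations. These works estimate the utilities themselves. Our tasks require accuracy only near indifference, which is what makes a doubly logarithmic dependence possible. Konovalov and Krajbich [5] showed experimentally that response times reveal preference strength even when all choices agree.

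With choices only, Zhao and Jun [6] study the sign-labeling problem of Theorem 4.1, and Ben Yahmed et al. [7] study regret. Both guarantees contain a term that is exponential in the utility range.

### A.2 Search problems and techniques

Repeated square-rooting is the mechanism behind the $\log\log n$ upper and lower bounds for interpolation search [8, 9], which are the closest precedent for our rates. A $d\log\log T$ rate also occurs in contextual pricing [10], where it comes from an asymmetric loss. Lumbreras and Tomamichel [11] study regret in linear bandits whose noise vanishes near the optimum.

Several of our tools are borrowed. Lemma 3.1(a) is a two-barrier form of Shuster's chi-square identity [12]. Asking only undetermined queries is the principle of disagreement-based active learning [13]. Steps 2 and 6 use barycentric spanners [14] and volumetric spanners [15]. The linear dependence argument in Lemma B.1 resembles the analysis of greedy reduced bases [16]. The circle construction in Appendix B.5 adapts a known hard instance for active learning of halfspaces [17, 18].

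## Appendix B: Proofs

### B.1 Properties of one answer (Lemma 3.1)

By rescaling and symmetry, assume $a=1$ and $u\ge0$.

**(a)** The density of exiting through $c$ at time $t$ is at most the first-passage density of level $c$ without the other barrier, which is $(2\pi t^3)^{-1/2}e^{-Q/2}$. Hence $\zeta:=c/\sqrt t$ has density at most $\sqrt{2/\pi}\,e^{-Q/2}$. With $s=|\zeta|$,
$$Q=(s-u/s)^2\ \text{ if }\zeta>0,\qquad Q=(s+u/s)^2=(s-u/s)^2+4u\ \text{ if }\zeta<0.$$
The Cauchy–Schlömilch identity states that $\int_0^\infty F((s-u/s)^2)\,ds=\int_0^\infty F(s^2)\,ds$ for measurable $F\ge0$. It gives
$$\mathbb P[Q>q]\le\mathbb P[\chi_1^2>q]+e^{-2u}\,\mathbb P[\chi_1^2>q-4u]\le2e^{-q/2},$$
because $\mathbb P[\chi_1^2>q']\le e^{-q'/2}$ for every real $q'$.

**(b)** The density of $\zeta$ is below $0.8$, so $\mathbb P[|\zeta-\zeta'|<1/16]\le0.1$. If $\zeta>0$, then $\sqrt Q=|s-\sqrt u|(s+\sqrt u)/s\ge|\zeta-\sqrt u|$. If $\zeta<0$, then $\sqrt Q\ge\max\{s,2\sqrt u\}$. In both cases $|\zeta-\sqrt u|\le\frac32\sqrt Q$. By (a), $\mathbb P[|\zeta-\zeta'|>9]\le4e^{-9/2}<0.05$.

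**(c)** Under $P_0$, the variables $c$ and $t$ are independent, and $\mathbb E_0[e^{\lambda t}]=1/\cosh\sqrt{-2\lambda}$ for $\lambda<\pi^2/8$. By (1),
$$\mathbb E_u[e^t]=\cosh u\,/\cosh\sqrt{u^2-2}.$$
For $u\le2$, this is at most $\cosh2/\cos\sqrt2<e^{10/3}$. For $u\ge2$, it is at most $\exp(u-\sqrt{u^2-2})\le e^{2/u}$. Both bounds imply the claim.

**(d)** By (1) and Wald's identity $\mathbb E_u[c]=u\,\mathbb E_u[t]$,
$${\rm KL}(P_u\|P_{u'})=\tfrac12(u-u')^2\,\mathbb E_u[t]\le(u-u')^2/(2u).$$
Pinsker's inequality finishes the proof. ∎

### B.2 Upper bound (Theorem 4.1)

We exclude five events, each of probability at most $\delta/8$. By projecting, assume $\theta^*\in{\rm span}\,\mathcal X$.

**Step 1: Calibration.** By Lemma 3.1(b) and Hoeffding's inequality, $\hat a\in[a/144,a]$ except with probability $e^{-n_0/8}\le\delta/8$. Assume this and work in the new time unit, in which $1\le a\le144$.

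Put $\psi^*=\theta^*/a$ and $v_x=x^\top\psi^*$, and write $v_j$ for $v_{x_j}$. Then $|v_x|\le a|u_x|\le R$, and $|v_x|\le\epsilon'$ implies $a|u_x|\le\epsilon$. For $y=c/t$ we have $Q=a^2(y-v)^2/|y|$. Using $\sqrt{q|y|}\le(q+|y|)/2$, we obtain
$$Q\le q\quad\Longrightarrow\quad(y-v)^2\le q|y|\ \text{ and }\ |y|\le2|v|+q.\tag{2}$$

**Step 2: Accurate answers.** Call a search answer *accurate* if $Q\le q:=2\log H$, where $H=|v|+M$. In that case, (2) and $H\ge100$ give $(y-v)^2\le q(2H+q)\le H^2/4$. Hence $H/2\le|y|+M\le3H/2$, and therefore
$$|y-v|\le2\varphi(|y|),\qquad4\varphi(|y|)\le6\varphi(|v|).$$
So while all answers are accurate, $\psi^*\in\Theta$, and every query $x_j$ already asked has width at most $6\varphi(|v_j|)$.

In Steps 2–4, we truncate the search just after its first inaccurate answer, if there is one. Call the queries of algorithm step 4 *greedy*. Let $w_j>M$ be the width of the greedy query $x_j$ when it is selected. Since $\Theta$ shrinks, $w_j$ is nonincreasing. Since $x_j$ is open and $\psi^*\in\Theta$, we have $|v_j|\le w_j$.

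**Lemma B.1.** *Let $A=2(d+1)3^{d+1}$. For any greedy steps $j_1<\dots<j_d$,*
$$w_{j_d}\le A\,\varphi(r),\qquad\text{where }r=\max_l|v_{j_l}|.$$

*Proof.* By Cramer's rule, every $x\in\mathcal X$ has coordinates in $[-1,1]$ in the initial basis. Let $x_0$ be a basis query with the largest $|v_0|$. Then $r\le d|v_0|$. Also $v_0\ne0$, since otherwise all initial widths are at most $6d\varphi(0)<M$ and there is no greedy step.

The $d$ vectors $x_{j_l}-(v_{j_l}/v_0)x_0$ are orthogonal to $\psi^*\neq0$, so they are linearly dependent. Thus, for some $\alpha\ne0$,
$$\sum_l\alpha_lx_{j_l}=\beta x_0,\qquad\beta=\sum_l\alpha_lv_{j_l}/v_0.$$
Choose $i$ maximizing $3^i|\alpha_i|$, and normalize so that $\alpha_i=1$. Then $|\alpha_l|\le3^{i-l}$. Consequently $\sum_{l>i}|\alpha_l|\le1/2$ and $\sum_l|\alpha_l|\le3^d/2$.

Width at the moment $x_{j_i}$ is selected is a seminorm. For $l<i$, the query $x_{j_l}$ has already been asked and has width at most $6\varphi(r)$. For $l>i$, it is open at that moment and has width at most $w_{j_i}$. The triangle inequality gives
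$$w_{j_i}\le\frac12w_{j_i}+3^{d+1}\varphi(r)+3^{d+1}\frac r{|v_0|}\varphi(|v_0|).$$
If $r\le|v_0|$, then $(r/|v_0|)\varphi(|v_0|)\le\varphi(r)$, because $\varphi(s)/s$ is decreasing. Otherwise this quantity is at most $d\varphi(r)$, because $\varphi$ is increasing. Hence $w_{j_d}\le w_{j_i}\le A\varphi(r)$. ∎

**Step 3: Length of the search.** Let $L=\log M\ge100$, and note that $\log A\le L/10$. For $w\ge M$ and $\ell=\log w$, we have $\varphi(w)\le\sqrt{2w\log(2w)}$ and $\frac12\log(2\log(2w))\le\sqrt\ell$. Therefore
$$\log\big(A\varphi(w)\big)\le\ell/2+\sqrt{L\ell}/5<\ell.\tag{3}$$
Lemma B.1, applied to $d$ consecutive steps, gives $w_{j+d-1}\le A\varphi(w_j)$. With $\ell_j=\log w_j$, inequality (3) yields $\ell_{j+d-1}\le\frac12(\sqrt{\ell_j}+\sqrt L/5)^2$. Since $0.7/\sqrt2<1/2$,
$$\sqrt{\ell_{j+d-1}}-\tfrac12\sqrt L\ \le\ 2^{-1/2}\big(\sqrt{\ell_j}-\tfrac12\sqrt L\big).$$
Every $\ell_j$ exceeds $L$. So if $w_j\le r$ and step $j+k(d-1)$ exists, then $2^k<4(\log r)/L$. It follows that, for $r\ge M$,
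$$\#\{\text{greedy }j:w_j\le r\}\le(d-1)\Big(\log_2\frac{\log r}L+3\Big).\tag{4}$$
By (3), the initial widths are at most $6d\varphi(R)\le\max\{R,M\}$. If $R\le M$, there are no greedy steps. Otherwise (4) bounds their number by $(d-1)\log_2\log R$.

**Step 4: Few search queries have weak preferences.** Let $r=2^kM$ with $k\ge0$. By Lemma B.1 and (3), the $d$-th greedy query with $|v_j|\le r$, if it exists, has $w_j\le r$. By (4), at most $d(k+4)$ greedy queries have $|v_j|\le r$. Summing over dyadic ranges, and including the basis queries,
$$\sum_{j\in\text{search}}\frac M{M+|v_j|}\le d+4d+\sum_{k\ge1}2^{1-k}d(k+4)=17d.\tag{5}$$
This holds on every truncated run. By Lemma 3.1(a), answer $j$ is inaccurate with conditional probability at most $2/(M+|v_j|)$. Summing over the position of the first inaccurate answer, the probability that there is one is at most $34d/M\le\delta/8$.

Outside this event there is no truncation. The labels from the search are correct, and all unlabeled queries have $|v_x|\le M$.

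**Step 5: Correctness of the refinement.** Suppose $|v_x|\le r_k$ on $\mathcal U$ at the start of phase $k$, as holds in the first phase. Put $h_x=x^\top V^{-1}x$. Since $\sum_ih_{x_i}\le d$, some $i$ has $h_{x_i}\le1/2$. Replacing $x_i$ by $x\in\mathcal U$ multiplies $\det V$ by
$$(1+h_x)(1-h_{x_i})+(x^\top V^{-1}x_i)^2,$$
which is at most $1$ by maximality. Hence $h_x\le1$. By Cauchy–Schwarz,
$$(\hat v_x-v_x)^2\le\sum_i(\hat v_i-v_i)^2\qquad\text{for all }x\in\mathcal U.$$

Concatenate the noise of the repetitions of $x_i$ into one Brownian motion $W_i$. These motions are independent across $i$. If $T_i\ge\tau_k$ is the total decision time of the repetitions, then $a\sum c=u_{x_i}T_i+W_i(T_i)$. Thus
$$|\hat v_i-v_i|=\frac{|W_i(T_i)|}{aT_i}\le\frac{G_i}{\sqrt{\tau_k}},\qquad G_i:=\sqrt{\tau_k}\,\sup_{s\ge\tau_k}\frac{|W_i(s)|}s.$$
Time inversion and the reflection principle give $\mathbb P[G_i>g]\le2e^{-g^2/2}$, so $\mathbb E[e^{G_i^2/4}]\le3$. By Markov's inequality,
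$$\mathbb P\Big[\sum_iG_i^2>16(d_\delta+k)\Big]\le3^{2d}e^{-4(d_\delta+k)}\le e^{-k}\delta/8.$$
Outside this event, $|\hat v_x-v_x|\le r_k/4$ on $\mathcal U$. The new labels are then correct, and the remaining queries have $|v_x|\le r_{k-1}$. The failure probabilities sum to less than $\delta/8$. Since $r_0=\epsilon'$, the first claim of the theorem follows.

**Step 6: Number of queries.** Call a refinement answer *typical* if $Q\le3$. Each answer is typical with conditional probability at least $1/2$. By (2), a typical answer in phase $k$ has $t\ge1/(2r_k+3)$. So, on the events above, the number of typical answers is at most
$$n_1:=\Big\lceil\sum_k2d\big(1+\tau_k(2r_k+3)\big)\Big\rceil\le Cd\,d_\delta/\epsilon^2.$$
Here we used that there are $O(d_\delta+\log(1/\epsilon))$ phases. By the Azuma–Hoeffding inequality, the probability of reaching $4n_1$ answers with at most $n_1$ typical ones among them is at most $e^{-n_1/2}\le\delta/8$. Adding the calibration, the basis and the greedy steps proves the second claim.

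**Step 7: Decision time.** By Lemma 3.1(c), the process $\exp\sum_{j\le n}\big(t_j/a^2-10/(1+a|u_{x_j}|)\big)$ is a supermartingale over the whole run. By Ville's inequality, except with probability $\delta/8$,
$$\sum_j\frac{t_j}{a^2}\le10\sum_j\frac1{1+a|u_{x_j}|}+\log\frac8\delta.$$
For search queries, $1/(1+a|u_{x_j}|)\le M/(M+|v_j|)$, so by (5) they contribute at most $17d$ to the sum on the right. Each of the other $O(d\,d_\delta/\epsilon^2)$ queries contributes at most $1$. This proves the third claim. ∎

### B.3 Doubly logarithmic lower bounds

From now on, rescale so that $a=1$. We hide digits at widely separated scales, so that an answer reveals essentially one digit of each coordinate it involves.

**The prior.** Fix integers $m,J,\Lambda\ge1$. Set $\rho_0=1$ and
$$b_j=2^{j+4}m,\qquad s_j=(4\Lambda b_j\rho_{j-1})^2,\qquad\rho_j=b_js_j.$$
The numbers $g_j=2^{10}\Lambda^2b_j^3\rho_j$ satisfy $g_j=g_{j-1}^2$, so
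$$g_j=(2^{22}\Lambda^2m^3)^{2^j}.\tag{6}$$
Let $\Phi$ be the set of sums $\sum_{j=1}^J\omega_js_j$ with digits $\omega_j\in\{0,\dots,b_j-1\}$. The digits of level at most $j$ contribute at most $\rho_j$ to the sum. Distinct points of $\Phi$ are at least $4$ apart. Draw $p=(p_1,\dots,p_m)$ uniformly from $\Phi^m$.

Call $f:\Phi^m\to\mathbb R$ *steep on* $S\subseteq[m]$ if it depends only on the coordinates in $S$ and, as a function of any one of them with the others fixed:

- it is $\Lambda$-Lipschitz;
- for every $s>0$, any subset of $\Phi$ with pairwise distances at least $s$ contains at most two points where $|f|<s/4$.

**The simulation.** Suppose each query $x$ is assigned a set $S_x$ with $|S_x|\le2$ and a function $f_x$ that is steep on $S_x$. Initially all digits are covered. On query $x$, uncover the highest covered digit of each coordinate in $S_x$ that still has one. Let $\bar p$ be $p$ with its covered digits set to zero, and give the learner an answer drawn from $P_{f_x(\bar p)}$.

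Given the history of the simulation, the covered digits remain independent and uniform. Call a coordinate *exhausted* when all its digits are uncovered.

**Lemma B.2.** *For every learner, in the simulation,*
$$\mathbb E\sum_{\text{steps that uncover a digit}}\ \sup_{|u-f_x(p)|\le2}{\rm TV}\big(P_u,P_{f_x(\bar p)}\big)\le\frac3{16}.$$

*Proof.* Let $j$ be the highest level uncovered in a step, at coordinate $i$ say. Condition on the past and on the other new digit, if any. Then $\bar p_i$ is uniform on $b_j$ points spaced $s_j$ apart. By steepness, $|f_x(\bar p)|\ge s_j/4$ except with probability $2/b_j$.

The digits of coordinates in $S_x$ that remain covered have level below $j$. So every $u$ in the supremum satisfies
$$|u-f_x(\bar p)|\le2\Lambda\rho_{j-1}+2\le4\Lambda\rho_{j-1}.$$
When $|f_x(\bar p)|\ge s_j/4$, Lemma 3.1(d) bounds the distance by $4\Lambda\rho_{j-1}/\sqrt{s_j}=1/b_j$. The step thus contributes at most $3/b_j$ in conditional expectation. Each pair $(i,j)$ occurs at most once, and $3m\sum_{j\ge1}1/b_j=3/16$. ∎

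In both applications, we condition on the hidden parameters and couple the real and simulated answers maximally at each step, until they first differ.

**Ranking (Theorem 3.3).** Take $m=d-1$, $\Lambda=1$ and $\theta^*=(p,1)$. The arms are the *items* $e_i+i\,s_{J+1}e_d$ for $i\in[m]$, and the *amounts* $ke_d$ for integers $0\le k\le(m+1)s_{J+1}$. There are three kinds of query.

- For item $i$ against an amount, take $S_x=\{i\}$ and $f_x(p)=u_x$. This function has slope $\pm1$ and is steep.
- For two amounts, take $S_x=\emptyset$ and $f_x=u_x$. The simulation is exact.
- For item $i$ against item $i'\ne i$, take $S_x=\emptyset$ and $f_x=(i-i')s_{J+1}$. Since $|u_x-f_x|\le\rho_J$, Lemma 3.1(d) bounds the simulation error by $1/b_{J+1}$.

Consider a learner with fewer than $mJ$ queries. The two runs differ with probability at most $3/16+mJ/b_{J+1}\le13/64$. In the simulation, each query uncovers at most one digit, so some digit stays covered.

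No ranking is correct for two different vectors $p$. Indeed, if $p_i'>p_i$, the amount $p_i+is_{J+1}+2$ must precede item $i$ under $p$ and follow it under $p'$. The simulated output is therefore correct with probability at most $1/b_1\le1/32$. The real output is correct with probability below $1/4$.

Hence $N^*\ge mJ$, provided the range is at most $R$. By (6), the range is at most $\rho_{J+1}\le(d^{25})^{2^{J+1}}$. We may take
$$J=\big\lfloor\log_2\log R-\log_2(25\log d)\big\rfloor-1\ \ge\ \log_2\log R-\log_2\log d-7.$$
If this $J$ is below $1$, the claimed bound is trivial. The lower bound on $B^*$ follows from $B^*\ge t_{\rm nd}N^*$. ∎

**Best-arm identification (first term of Theorem 3.2).** Take $m=\max\{1,\lfloor(d-1)/2\rfloor\}\ge d/4$ and $\Lambda=\prod_{j=1}^Jb_j=|\Phi|$. Let $\mu$ range over the midpoints of consecutive points of $\Phi$. For $\xi,q\in\Phi$, define
$$F_q(\xi)=\sum_{\mu<q}(\xi-\mu),\qquad D(\xi,q)=F_\xi(\xi)-F_q(\xi)=\sum_{\mu\text{ between }\xi\text{ and }q}|\xi-\mu|.$$
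The functions $F_q$ are affine, with distinct slopes in $\{0,\dots,\Lambda-1\}$. The function $D(\cdot,q)$ is $\Lambda$-Lipschitz. If $q\le\xi<\xi'$ or $\xi'<\xi\le q$, then the midpoint adjacent to $\xi$ in the direction of $\xi'$ shows that
$$D(\xi',q)-D(\xi,q)\ge|\xi'-\xi|/2.\tag{7}$$

Draw $I$ uniformly from $[m]$, independently of $p$. The arms are indexed by $(i,q)\in[m]\times\Phi$, with utilities
$$F_q(p_i)+o_i=2\cdot\mathbf 1\{i=I\}-D(p_i,q),\qquad o_i:=2\cdot\mathbf 1\{i=I\}-F_{p_i}(p_i).$$
These are fixed linear functions of $\theta^*=(p,o,1)\in\mathbb R^{2m+1}$. When $m=1$, the coordinate $o_1$ is common to all arms and can be dropped. The instance therefore fits in $\mathbb R^d$. By (7), the only $\epsilon$-best arm is $(I,p_I)$. The range is at most $\Lambda\rho_J+2\le g_J$.

For a query comparing distinct arms $(i,q)$ and $(i',q')$, take $S_x=\{i,i'\}$ and $f_x(p)=D(p_{i'},q')-D(p_i,q)$. This function is steep:

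- If $i=i'$, it is affine in $p_i$ with a nonzero integer slope.
- If $i\ne i'$, then by (7) an $s$-separated set has at most one value of $p_i$ with $|f_x|<s/4$ on each side of $q$. The same holds for $p_{i'}$ and $q'$.

Moreover $|u_x-f_x(p)|\le2$, and $u_x=f_x(p)$ if $I\notin S_x$.

Consider a learner with at most $mJ/8$ queries. The simulation exhausts at most $m/4$ coordinates and is independent of $I$, so it exhausts $I$ with probability at most $1/4$. Until $I$ is exhausted, any step that uncovers no digit is simulated exactly. By Lemma B.2, the runs differ before $I$ is exhausted with probability at most $3/16$. If $I$ is never exhausted, the simulated output is correct with conditional probability at most $1/b_1$. The real success probability is thus at most $1/4+3/16+1/32<3/4$.

Take $J=\lfloor\frac12\log_2\log R\rfloor$. By (6), $\log g_J\le CJ^2\log d\,\sqrt{\log R}$. This is at most $\log R$ when $\log\log R\ge C_1d$, for a large universal constant $C_1$. In that case $N^*>mJ/8=\Omega(d\log\log R)$, and $B^*=\Omega(t_{\rm nd}\,d\log\log R)$. Otherwise $d\log\log R\le C_1d^2$, and the same bounds follow from Appendix B.4. ∎

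### B.4 Statistical lower bound (second term of Theorem 3.2)

Stop the learner, with a default output, when it reaches its limit. Let $T$ bound its expected total decision time up to that moment, uniformly in $\theta^*$. By (1), a limit of $n$ queries allows $T=n$. Under a time budget $B$, at most $B/t_{\rm nd}$ decision periods begin, so we may take
$$T=\min\{B,B/t_{\rm nd}\}\le2B/(1+t_{\rm nd}).$$
It therefore suffices to prove $T=\Omega(d\,d_\delta/\epsilon^2)$.

The output is a function of the learner's random seed and the stopped evidence paths. By Girsanov's theorem, the KL divergence between their laws under $\theta$ and $\theta'$ is
$$\tfrac12\,\mathbb E_\theta\sum_j\big(x_j^\top(\theta-\theta')\big)^2\,t_j,$$
where the last $t_j$ is truncated at the deadline. We apply two standard constructions, both of range at most $8$.

First take $\mathcal Z=\{\pm\frac12\}^d$ and $\theta^*\in\{\pm\gamma\}^d$, with $\gamma=8\epsilon/d$. An $\epsilon$-best arm has at most $d/8$ wrong signs, so the expected number of wrong signs is at most $d/8+d/4$. Flipping one sign of $\theta^*$ gives divergence at most $2\gamma^2T$. By Assouad's lemma and Pinsker's inequality, the expected number of wrong signs is at least $\frac d2(1-\gamma\sqrt T)$ for some $\theta^*$. Hence $T\ge d^2/(1024\epsilon^2)$.

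Next take $\mathcal Z=\{e_1,\dots,e_d\}$, $\theta=2\epsilon e_1$, and $\theta^{(i)}=\theta+4\epsilon e_i$ for $i\ge2$. The only $\epsilon$-best arms are $e_1$ and $e_i$, respectively. Each query involves at most two coordinates, so for some $i$ the divergence from $\theta$ to $\theta^{(i)}$ is at most $16\epsilon^2T/(d-1)$. By data processing, it is at least $(1-2\delta)\log\frac{1-\delta}\delta\ge\frac14\log\frac1\delta$. Hence $T\ge(d-1)\log(1/\delta)/(64\epsilon^2)$.

Ranking is at least as hard as best-arm identification, so Theorem 3.2 follows. ∎

### B.5 Choice-only lower bounds (Theorem 3.4)

**Best-arm identification.** Let $k=\lfloor\sqrt{R/(2d)}\rfloor+1$ and $\theta^*=(p,1)$, with $p$ uniform on $[k]^{d-1}$. For $q\in[k]^{d-1}$, the arm $(4q,-2\|q\|^2)$ has utility $2\|p\|^2-2\|p-q\|^2$. The range is at most $R$, and only $q=p$ is $\epsilon$-best. For each value of its random seed, a learner with $n$ binary answers has at most $2^n$ possible outputs. Hence $2^n\ge\frac34k^{d-1}$, which gives the bound.

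**Ranking.** It suffices to treat $d=3$. Let $k\ge3$, $g=\log k>1$ and $\rho=gk^2$. Let $\nu_1,\dots,\nu_k$ be equally spaced unit vectors in $\mathbb R^2$. Take $\theta^*=(\rho\nu_I,1)$, with $I$ uniform on $[k]$, and the $2k$ arms
$$z_i=(0,0,4\rho i),\qquad z_i'=(\nu_i,\ 4\rho i-\rho+g).$$
Then $u_{z_i'}-u_{z_i}=g-\rho(1-\nu_i^\top\nu_I)$. This equals $g$ if $i=I$. Otherwise it is at most $-g$, because $1-\cos(2\pi/k)\ge8/k^2$. A correct ranking therefore identifies $I$.

Both arms of pair $i$ have utility in $[4\rho i-2\rho+g,\ 4\rho i+g]$. So the range is at most $4k^3\log k$, and queries across pairs have $|u_x|\ge g$ with signs that do not depend on $I$. By (1), each choice between distinct arms differs from the sign of $u_x$ with probability at most $e^{-2g}=k^{-2}$.

With noiseless choices, the answers are the same for all $I$ until the two arms of pair $I$ are compared. Hence $n$ queries identify $I$ with probability at most $(n+1)/k$. For $n\le k/4$, the real success probability is at most $(n+1)/k+n/k^2\le2/3<3/4$. Taking the largest $k$ with $4k^3\log k\le R$ proves the claim. If no such $k\ge3$ exists, then $R$ is bounded and the claim follows from $N^*\ge1$. ∎
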